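# Exponential Entanglement Advantage in the Time to Measure Weak Qubit Dephasing under Strong Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated dephasing can affect different states of a quantum device at very different rates. We ask how long it takes to learn all of these rates to fixed relative precision, for $n$ qubits under Markovian dephasing whose real correlation matrix has eigenvalues between $\gamma$ and $\kappa$. We allow noiseless quantum memory and instantaneous control. With entanglement, total time $\mathrm{poly}(n)/\gamma$ suffices for every $\kappa$. Without entanglement between the sensors, in either the probes or the measurements, time $\Omega(2^n/(n\gamma))$ is necessary once $\kappa/\gamma\ge n^{18}2^{6n}$. This holds even for tridiagonal correlation matrices, and against all protocols built from local operations and classical communication, including those with unlimited local memory and arbitrarily fast error correction.

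The exponential gap depends on the sensors having two levels: spin-1 sensors solve the same problem in time $\mathrm{poly}(n)/\gamma$ with no entanglement between them. We also prove an exponential advantage for detecting a static field under a sufficiently strong correlated background. The main step is to show that such a background confines any unentangled qubit protocol to coherences that resemble those of a GHZ state, and that product states carry exponentially little weight on them.

## I. Introduction

A noisy quantum device is often most useful in the directions where its noise is weakest. Decoherence-free encodings and noise-adapted sensing codes both rely on collective modes that dephase much more slowly than a single qubit does [2–4]. To use such a mode, one has to measure a small decay rate in the presence of large ones.

Seif, Hafezi and Liu [1] studied the measurement of correlated dephasing in the model

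$$
\frac{d\rho}{dt}=\sum_{j,k=1}^n c_{jk}\Big(Z_k\rho Z_j-\tfrac12\{Z_jZ_k,\rho\}\Big). \tag{I.1}
$$

Throughout this paper, $C=(c_{jk})$ is real and positive semidefinite. The coherence between basis states $|\mathbf a\rangle$ and $|\mathbf b\rangle$ decays at the rate $2\mathbf r^TC\mathbf r$, where $\mathbf r=\mathbf b-\mathbf a$. Their method measures such rates with Greenberger–Horne–Zeilinger (GHZ) states and reconstructs a sparse $C$. They ended by asking whether entanglement benefits noise spectroscopy as it benefits metrology, where it shortens the sensing time by a factor of $n$ [5].

We answer this question for the task of producing an estimate $\widehat C$ with

$$
(1-\varepsilon)C\preceq \widehat C\preceq(1+\varepsilon)C, \tag{I.2}
$$

given that $\gamma I\preceq C\preceq\kappa I$. Such an estimate predicts every decay rate to relative precision $\varepsilon$. The cost is the total time $T$ for which the sensors are exposed to the noise.

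For this task the benefit of entanglement can be exponential in $n$ (Table I).

| Sensors | Entanglement between sensors | Sufficient $\gamma T$ | Necessary $\gamma T$ |
|---|---|---|---|
| Qubits | yes | $O(n^4\log n)$ | |
| Qubits | no | $O(4^n n^4\log n)$ | $\Omega(2^n/n)$ |
| Spin 1 | no | $O(n^6\log n)$ | |

*Table I. Time to achieve (I.2) with $\varepsilon=1/4$, allowing local memory and fast control. The upper bounds hold for every $\kappa$. The lower bound assumes $\kappa/\gamma\ge n^{18}2^{6n}$. An exponentially large ratio is unavoidable, since product states always succeed in time $\mathrm{poly}(n)\,\kappa/\gamma^2$.*

Our main contribution is the lower bound. Its difficulty is that an unentangled network can do much more than prepare a product state and wait. Each sensor can be interrogated far faster than the noise acts, moved into a protected memory, and corrected using information from the other sensors. The last row of Table I shows how powerful this is: with one extra level per sensor, local control removes the exponential gap.

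Exponential gaps are already known when the noise acts without interruption during each run. Sekatski, Wölk and Dür [6] found one for field sensing on a chain, with the noise modeled by a complete twirl (see also the experiment [7]). Wang *et al.* [8] found one in the Fisher information per run for the model (I.1), and Prabhu *et al.* [9] found one in the number of runs for correlated random phases. Our hard instance is the chain of [6], up to relabeling the states of alternate qubits. Our exponential factor has the same origin as theirs, the small overlap of a product state with a GHZ state.

Those results do not bound the total time of a protocol that can interrupt the noise. At fixed total time, the gain in [8] is a factor of $n$, and other work on Markovian noise metrology also finds gains polynomial in $n$ [10, 11]. There is no conflict with Table I: the comparison in [8] restricts the probe state but allows a joint measurement, whereas we restrict both. The general limits on metrology with fast control [12, 13] allow entanglement throughout. The exponential separations for Pauli channels [14] concern exponentially many unknown parameters, while our bound holds for a test between two known matrices.

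In Section II we define the protocols and state the result. Section III gives the learning algorithms, and Section IV proves the lower bound. In Section V we sharpen the bound for protocols with slow control, which include ordinary prepare–wait–measure experiments. Section VI treats static fields and limited supplies of entanglement.

### A. Notation

We write $\mathbf e_j$ for the standard basis vectors of $\mathbb R^n$ and $\mathbf 1$ for the all-ones vector. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. An unlabeled $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The letter $c$, without indices, denotes a positive universal constant whose value may change from line to line.

## II. Sensor Networks

### A. Protocols

The $n$ sensors are divided among $m$ nodes, with $3\le m\le n$. We number the sensors so that sensor $j$ lies in node $j$ for $j\le m$. Each node also has a noiseless quantum memory of any finite dimension.

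A *protocol of duration $T$* prepares an initial state and applies instantaneous quantum instruments at finitely many times in $[0,T]$. Each instrument has finitely many outcomes and may depend on all earlier outcomes. Between instruments the sensors evolve under (I.1). The output is a function of the outcomes. There is no limit on the number or spacing of the instruments. Adaptive timing is included, since an instrument may be the identity.

A protocol is *separable* if its initial state and all of its Kraus operators are tensor products over the nodes. This includes every protocol that uses local operations, shared randomness and finitely many rounds of classical communication. Entanglement inside a node is unrestricted.

### B. The Time Needed to Learn $C$

We say that a protocol *learns $C$* if, for every real $C$ with $\gamma I\preceq C\preceq\kappa I$, its output satisfies (I.2) with probability at least $2/3$.

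**Theorem II.1.** *Let $0<\varepsilon\le1/4$ and $\kappa\ge10\gamma>0$.*

*(a) Some protocol learns $C$ in time $O(n^4\log n/(\varepsilon^2\gamma))$.*

*(b) Some separable protocol learns $C$ in time $O(4^m n^4\log n/(\varepsilon^2\gamma))$.*

*(c) Every separable protocol that learns $C$ has*

$$
T\ \ge\ \frac{c}{n\gamma}\,\min\Big\{2^m,\ n^{-3}(\kappa/\gamma)^{1/6}\Big\}. \tag{II.1}
$$

*This holds even if $C$ is promised to be one of two known tridiagonal matrices, which GHZ states distinguish in time $O(1/(n\gamma))$ without any intermediate control.*

*(d) If each sensor has three levels, and $Z_j$ in (I.1) is replaced by $\mathrm{diag}(1,0,-1)$, then some separable protocol learns $C$ in time $O(n^6\log n/(\varepsilon^2\gamma))$.*

Thus, for qubits and $\kappa/\gamma\ge n^{18}2^{6m}$, splitting a network into $m$ unentangled parts costs a factor $2^{\Theta(m)}$ in time at fixed $\varepsilon$, up to factors polynomial in $n$.

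## III. Learning by Error-Corrected Ramsey Spectroscopy

We first construct an experiment whose decay rate is proportional to $\mathbf v^TC\mathbf v$, for any real vector $\mathbf v$. We then use it to reconstruct $C$.

### A. Adjusting the Coupling of a Sensor

Suppose sensor $j$ couples to the noise through a Hermitian operator $S_j$. Waiting for a time $\tau$ applies $\bigotimes_j e^{-i\phi_jS_j}$, where $\boldsymbol\phi$ is a centered Gaussian vector with covariance $\tau C$.

Give each sensor a memory with basis $\{|x\rangle\}$. Choose sensor states $|\alpha_x\rangle$ in which $S_j$ has mean $a_j(x)$ and a variance $\sigma_j^2$ that does not depend on $x$. Repeat the following local steps.

1. Controlled on the memory value $x$, prepare the sensor in $|\alpha_x\rangle$.
2. Wait for time $\tau$.
3. Controlled on $x$, apply a unitary that sends $|\alpha_x\rangle$ to $|0\rangle$ and $(S_j-a_j(x))|\alpha_x\rangle$ to $\sigma_j|1\rangle$. Then reset the sensor.

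For qubits, this is a memory-assisted version of the tilted codewords of [3, 4].

Write $a=a_j(x)$ and $a'=a_j(x')$. Just before the reset, the sensor has amplitude $1-ia\phi_j-\frac12(a^2+\sigma_j^2)\phi_j^2+O(|\phi_j|^3)$ on $|0\rangle$. Its amplitude on $|1\rangle$ is $-i\sigma_j\phi_j+O(\phi_j^2)$, and any other amplitude is $O(\phi_j^2)$. The reset therefore multiplies $|x\rangle\langle x'|$ by

$$
1-i(a-a')\phi_j-\tfrac12(a-a')^2\phi_j^2+O(|\phi_j|^3).
$$

The terms involving $\sigma_j$ have canceled. Now multiply over $j$, average over $\boldsymbol\phi$, and repeat $t/\tau$ times. As $\tau\to0$, the memories evolve by

$$
|\mathbf x\rangle\langle\mathbf x'|\ \mapsto\ e^{-t\,\mathbf d^TC\mathbf d/2}\,|\mathbf x\rangle\langle\mathbf x'|,
\qquad d_j=a_j(x_j)-a_j(x_j'). \tag{III.1}
$$

The convergence is uniform over the sensor states, over $C\preceq\kappa I$, and over bounded $t$. Our algorithm uses boundedly many runs of bounded length, so we can choose $\tau$ to make the total statistical error of this limit less than $0.01$.

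### B. Three Ramsey Experiments

Let $\|\mathbf v\|_\infty=1$. Each experiment below lasts for time $t$ and returns a number $F\in[-1,1]$ with mean

$$
\Theta\,\exp(-\alpha t\,\mathbf v^TC\mathbf v). \tag{III.2}
$$

*Entangled qubits.* A qubit with $\langle Z\rangle=\pm v_j$ has variance $1-v_j^2$ for either sign, so we use two-level memories with $a_j=\pm v_j$. Prepare the memories in a GHZ state, and finally measure the product of their Pauli $X$ operators. This gives $\Theta=1$ and $\alpha=2$.

*Unentangled nodes.* Use the same memories, with a separate GHZ state inside each node. Each node treats its GHZ state as one logical qubit and measures $X$ or $Y$ at random. It reports the result, multiplied by $i$ if it measured $Y$. The mean report corresponds to the operator $(X+iY)/2=|0\rangle\langle1|$. Taking $F$ to be the real part of the product of the reports gives $\Theta=2^{-m}$ and $\alpha=2$.

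*Unentangled spin-1 sensors.* For any $|a|\le1/2$, give the levels $\pm1$ populations $(\frac12+a^2\pm a)/2$ and the level $0$ population $\frac12-a^2$. This state has mean $a$ and variance $1/2$. We may therefore take $a_j(x)=xv_j/(2n)$ for $x=0,\dots,n$. Start each memory in the uniform superposition. At the end, add one empty level, measure the eigenvalue of the cyclic shift, and let $F$ be the real part of the product of the results. This gives $\Theta=(n/(n+1))^n\ge1/e$ and $\alpha=1/(8n^2)$.

The last construction is unavailable for qubits, because the variance of $Z$ determines its mean up to a sign.

### C. Reconstructing the Correlation Matrix

We use recursive preconditioning, as in [15]. The algorithm works through the scales $\nu=2^i\gamma$ in decreasing order, starting from some $\nu\ge\kappa$ and ending at $\nu=\gamma$. It maintains a matrix $B$ with

$$
C+\nu I\preceq B\preceq2(C+\nu I). \tag{III.3}
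$$

Initially $B=2\nu I$. The algorithm aborts if $B\succeq\nu I$ ever fails.

Let $Q=B^{-1/2}CB^{-1/2}$, so that $0\preceq Q\preceq I$. For each $\mathbf w$ of the form $\mathbf e_j$ or $(\mathbf e_j+\mathbf e_k)/\sqrt2$ with $j<k$, set

$$
\mathbf v=\frac{B^{-1/2}\mathbf w}{\|B^{-1/2}\mathbf w\|_\infty},\qquad
t=\frac1{\alpha\,\mathbf v^TB\mathbf v}\le\frac1{\alpha\nu}.
$$

Then (III.2) equals $\Theta\exp(-\mathbf w^TQ\mathbf w)$. By Hoeffding's inequality, $O(n^2(i+\log n)/(\Theta\varepsilon)^2)$ runs for each $\mathbf w$ determine all of the numbers $\mathbf w^TQ\mathbf w$ within $\varepsilon/(8n)$, except with probability $2^{-i}/10$. This gives a symmetric $\widehat Q$ with $\|\widehat Q-Q\|\le\varepsilon/4$. Hence $\widehat C=B^{1/2}\widehat QB^{1/2}$ satisfies

$$
\pm(\widehat C-C)\preceq\tfrac\varepsilon2(C+\nu I).
$$

If $\nu=\gamma$, this implies (I.2). Otherwise, the matrix $\frac43(\widehat C+\frac\nu2I)$ satisfies (III.3) at the scale $\nu/2$, and we continue with it.

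Summing over $i$ gives total time $O(n^4\log n/(\alpha\Theta^2\varepsilon^2\gamma))$ and failure probability at most $1/5$. The three experiments of Section III B now prove parts (a), (b) and (d) of Theorem II.1.

## IV. Lower Bound for Separable Protocols

We split the noise into a strong background and a weak signal. We say that a real matrix $C_0$ is a *background of strength $\Lambda>0$* if

$$
C_0\succeq\Lambda(\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)^T\quad\text{for all }j,k. \tag{IV.1}
$$

Such a background randomizes all phase differences, but it may leave the sum of the phases untouched. The signal is $\gamma W$, where $W\succeq0$ has nonnegative entries that sum to $n$. Examples are $W=I$ and the collective noise $W=\mathbf 1\mathbf 1^T/n$ of [8].

**Theorem IV.1.** *Let $C_0$ be a background of strength $\Lambda$, and let $W$ be as above. For every separable protocol of duration $T$ with qubit sensors in $m\ge3$ nodes, the total variation distance between the outcome distributions under $C_0$ and $C_0+\gamma W$ is at most*

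$$
c\Big[\,2^{-m/2}\sqrt{n\gamma T}\ +\ m^2\,n\gamma T\,(\Lambda T)^{-1/7}\Big]. \tag{IV.2}
$$

*The same holds if a Hamiltonian $h\sum_jZ_j$ is present in both cases.*

The first term is the signal that survives an arbitrarily strong background. The second covers everything a protocol can gain from the background being finite. Neither depends on the size of the memories or the speed of the control.

To deduce Theorem II.1(c), let $L$ be the Laplacian of a path, so that $\mathbf x^TL\mathbf x=\sum_{j<n}(x_j-x_{j+1})^2$. Consider the two matrices

$$
\tfrac\kappa5L+\gamma I\qquad\text{and}\qquad\tfrac\kappa5L+2\gamma I. \tag{IV.3}
$$

Both lie between $\gamma I$ and $\kappa I$, since $\|L\|\le4$. By Cauchy–Schwarz, the first is a background of strength $\kappa/(5n)$. The $n$-qubit GHZ state decays at rate $2n\gamma$ in one case and $4n\gamma$ in the other, so it distinguishes them in time $O(1/(n\gamma))$.

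An estimate satisfying (I.2) also distinguishes them, so (IV.2) must be at least $1/3$. This forces

$$
n\gamma T\ge c\min\Big\{2^m,\ m^{-7/3}\big(\Lambda/(n\gamma)\big)^{1/6}\Big\},
$$

which implies (II.1).

The rest of this section proves Theorem IV.1. Fix a function $g$ of the outcomes with $|g|\le1$, and let $f(\gamma)$ be its expectation under $C=C_0+\gamma W$. We will bound $f'(\gamma)$. By recording extra outcomes, we may assume that the initial state is pure and that each outcome has a single Kraus operator.

### A. Passing to Real Vector Spaces

Regard the Hilbert space of node $j$ as a real vector space $\mathcal H_j$, with inner product $\mathrm{Re}\langle\cdot|\cdot\rangle$. Let $\mathcal H$ be the tensor product of the $\mathcal H_j$ over $\mathbb R$. The commuting operators $J_j=-iZ_j$, for $j=1,\dots,n$, satisfy

$$
J_j^T=-J_j,\qquad J_j^2=-I. \tag{IV.4}
$$

The noise acts by the rotations $\exp(\sum_j\phi_jJ_j)$, where $\boldsymbol\phi$ is an increment of a Brownian motion with covariance $C$ and drift $h\mathbf 1$. Given the Brownian path, each outcome probability is a product of squared local norms, so it is the same in the real description.

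The instruments also remain normalized on all of $\mathcal H$. Indeed, a Hermitian operator $E$, viewed as a real operator and then complexified, becomes $E\oplus\overline E$. The completeness relation $\sum_y\bigotimes_jE_{j,y}=I$ therefore becomes the direct sum of all its partial transposes, and each of these equals $I$.

A *history* at time $t$ consists of the Brownian path and the outcomes up to that time. Let $\mu_t$ be the law of the path times counting measure on outcome sequences. Let $\mathcal K_t=L^2(\mu_t;\mathcal H)$, with inner product $\langle\cdot,\cdot\rangle_t$ and norm $\|\cdot\|_t$.

Along a history, the evolution from $s$ to $t$ is a product operator $G_{t,s}=\bigotimes_jG^{(j)}_{t,s}$. By completeness, it defines an isometry from $\mathcal K_s$ into $\mathcal K_t$. The unnormalized state of the protocol is a unit vector $\Psi_t\in\mathcal K_t$ whose values are product vectors.

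Let $M=M_t$ be the operator on $\mathcal H$ obtained by integrating $g\,G_{T,t}^TG_{T,t}$ over all continuations of the history. It depends only on $t$ and the outcomes so far, and $\|M\|\le1$. Define

$$
K_j=[M,J_j],\qquad \Delta(u)=\max_{j,k\le n}\|(K_j-K_k)u\|.
$$

Both $M$ and $K_j$ are linear combinations of tensor products of symmetric operators. This is a familiar feature of separability over the reals [16], and it gives the following rule.

> **Exchange rule.** If $\beta$ and $u$ are product vectors, then $\langle\beta,Mu\rangle$ and $\langle\beta,K_ju\rangle$ are unchanged when the factors of $\beta$ and $u$ at any one node are exchanged.

From now on, $\mathbb E$ averages over a uniform time $t\in[0,T]$ and a history drawn from $\|\Psi_t\|^2\mu_t$. Write $\psi=\bigotimes_j\psi_j=\Psi_t/\|\Psi_t\|$, with unit factors, and set

$$
H_{jk}=\langle J_j\psi,K_k\psi\rangle=\tfrac12\langle\psi,[[M,J_k],J_j]\psi\rangle,\qquad \xi=K_m\psi.
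$$

Between instruments, observables evolve under the generator

$$
\mathcal G(X)=\tfrac12\sum_{j,k}c_{jk}[[X,J_j],J_k]+h\sum_j[X,J_j],
$$

and $\dot M=-\mathcal G(M)$. Duhamel's formula gives $f'(\gamma)=T\,\mathbb E\sum_{j,k}W_{jk}H_{jk}$. The matrix $H$ is symmetric, and changing its second index changes an entry by at most $\Delta(\psi)$. Hence

$$
|f'(\gamma)|\le nT\big(|\mathbb E H_{1m}|+2\,\mathbb E\Delta(\psi)\big). \tag{IV.5}
$$

It remains to show that $H_{1m}=\langle J_1\psi,\xi\rangle$ is small.

### B. The Effect of the Background

The following estimate integrates Lindblad's dissipation function [17] along the protocol. It applies to any state inserted at any time.

**Lemma IV.2.** *Let $\|U_s\|_s\le1$ and $U_t=G_{t,s}U_s$. Then*

$$
\int_s^T\sum_{j,k}c_{jk}\langle K_jU_t,K_kU_t\rangle_t\,dt\le1.
$$

*Proof.* The quantity $q(t)=\|M_tU_t\|_t^2$ is the squared norm of the projection of $gU_T$ onto $G_{T,t}\mathcal K_t$. These subspaces increase with $t$, so $q$ is nondecreasing and takes values in $[0,1]$. Between instruments,

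$$
\dot q=\big\langle U_t,\big(\mathcal G(M^2)-M\mathcal G(M)-\mathcal G(M)M\big)U_t\big\rangle_t
=\sum_{j,k}c_{jk}\langle U_t,K_jK_kU_t\rangle_t,
$$

by the Leibniz rule. Each $K_j$ is symmetric, so integrating proves the claim. ∎

Call a random vector $u$ *propagated* if, for some fixed $s$ and some $U_s$ with $\|U_s\|_s\le1$, it equals $0$ for $t<s$ and $U_t/\|\Psi_t\|$ for $t\ge s$. For example, $\psi$ is propagated. The isometry property, Lemma IV.2 and (IV.1) give

$$
\mathbb E\|u\|^2\le1,\qquad \mathbb E\,\Delta(u)^2\le\frac1{\Lambda T}. \tag{IV.6}
$$

We can also bound $\xi$. The expression $(\sum_{j,k}W_{jk}\langle x_j,x_k\rangle)^{1/2}$ is a seminorm on tuples of vectors. On $(K_j\psi)_j$, its mean square is at most $1/(\gamma T)$ by Lemma IV.2. On $(K_j\psi-\xi)_j$ it is at most $\sqrt n\,\Delta(\psi)$, and on the constant tuple $(\xi)_j$ it equals $\sqrt n\,\|\xi\|$. Therefore

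$$
\mathbb E\|\xi\|\le(n\gamma T)^{-1/2}+(\Lambda T)^{-1/2}. \tag{IV.7}
$$

### C. Finding the Relevant Part of Each Memory

The bound (IV.6) does not hold for all vectors at once, and a protocol with a large memory can keep moving into new directions. The next lemma shows that the directions which influence the output do obey such a bound. For $u\in\mathcal H_j$, let $\psi[u]$ denote $\psi$ with its $j$th factor replaced by $u$.

**Lemma IV.3.** *Suppose $\Lambda T\ge1$. There are random subspaces $\mathcal S_j\subseteq\mathcal H_j$, with orthogonal projectors $P_j$, and a random number $\eta\ge0$ with $\mathbb E\eta\le c\sqrt m\,(\Lambda T)^{-1/6}$, such that the following hold for every node $j$.*

*(i) $\|(I-P_j)\psi_j\|\le\eta$.*

*(ii) $\Delta(\psi)\le\eta$, and $\Delta(\psi[u])\le\eta\|u\|$ for all $u\in\mathcal S_j$.*

*(iii) $|\langle\beta,M\psi\rangle|\le\eta\|\beta\|$ for every product vector $\beta$ with $\beta_j\perp\mathcal S_j$.*

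We prove this in Appendix A, by approximating $M\psi$ with a small number of propagated product vectors.

### D. The Constraint on Two-Level Sensors

Fix a time and a history. The antisymmetric contraction $A_j=P_jJ_jP_j$ is the effective coupling of sensor $j$. We now show that $\xi$ is concentrated where the effective couplings agree.

**Lemma IV.4.** *We have $|H_{1m}-\langle A_1\psi,\xi\rangle|\le4\eta$. For all $j,k<m$ and every product vector $\beta$ with $\beta_m=\psi_m$,*

$$
|\langle(A_j-A_k)\beta,\xi\rangle|\le11\eta\,\|\beta\|. \tag{IV.8}
$$

*Proof.* If $\beta_m=\psi_m$, the exchange rule at node $m$ gives

$$
\langle\beta,\xi\rangle=\langle\beta,MJ_m\psi\rangle+\langle J_m\beta,M\psi\rangle=2\langle J_m\beta,M\psi\rangle. \tag{IV.9}
$$

By Lemma IV.3(iii), it follows that

$$
|\langle\beta,\xi\rangle|\le2\eta\|\beta\|\quad\text{if }\beta_l\perp\mathcal S_l\text{ for some }l<m. \tag{IV.10}
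$$

Write $J_1-A_1=(I-P_1)J_1+P_1J_1(I-P_1)$. The first claim then follows from (IV.10), Lemma IV.3(i) and $\|\xi\|\le2$.

For the second claim, let $j\ne k$. Suppose first that all factors of $\beta$ have norm at most one, with $\beta_j\in\mathcal S_j$ and $\beta_k\in\mathcal S_k$. For any $l$,

$$
\langle\beta,[K_l,J_j]\psi\rangle=\langle J_j\beta,K_l\psi\rangle+\langle\beta,K_lJ_j\psi\rangle. \tag{IV.11}
$$

By the exchange rule at node $j$, the last term equals $\langle\beta',K_l\,\psi[\beta_j]\rangle$, where $\beta'$ is $\beta$ with its $j$th factor replaced by $J_j\psi_j$. By Lemma IV.3(ii), each term on the right of (IV.11) therefore changes by at most $\eta$ when $l$ is changed.

Because $J_j^2=-I$, we have

$$
K_jJ_j+J_jK_j=[M,J_j^2]=0.
$$

So the two terms are equal when $l=j$. Consequently,

$$
\big|\langle\beta,[K_k,J_j]\psi\rangle-2\langle J_j\beta,\xi\rangle\big|\le3\eta.
$$

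The same holds with $j$ and $k$ interchanged, and $[K_k,J_j]=[K_j,J_k]$. Hence $|\langle(J_j-J_k)\beta,\xi\rangle|\le3\eta$. By (IV.10), replacing $J_j,J_k$ with $A_j,A_k$ costs at most $4\eta$.

For a general $\beta$ with unit factors, replace $\beta$ with $P_jP_k\beta$. By (IV.10), this changes the left side of (IV.8) by at most $4\eta$. ∎

This is the only step in the proof of Theorem IV.1 that fails for spin-1 sensors.

### E. The Exponential Factor

In a product state the effective couplings are independent. They are therefore unlikely to agree, unless they are all close to zero.

**Lemma IV.5.** *Let $A_j$ be an antisymmetric contraction on $\mathcal H_j$ for each $j<m$. Let $\psi$ be a unit product vector, and let $\xi\in\mathcal H$. Suppose that $|\langle(A_j-A_1)\beta,\xi\rangle|\le\eta'\|\beta\|$ for all $j<m$ and all product vectors $\beta$ with $\beta_m=\psi_m$. Then, for every integer $N\ge1$,*

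$$
|\langle A_1\psi,\xi\rangle|\le\big(3\cdot2^{-m/2}+2^{-N}\big)\|\xi\|+2m^{3/2}\sqrt N\,\eta'.
$$

*Proof.* For $\ell=1,\dots,N$, let $\Pi_\ell$ be the spectral projector of $|A_1|$ onto $I_\ell=(2^{-\ell},2^{1-\ell}]$. Put $b_\ell=\Pi_\ell A_1\psi$. Then

$$
\Big\|A_1\psi-\sum_\ell b_\ell\Big\|\le2^{-N},\qquad \|b_\ell\|\le2^{1-\ell}\|\Pi_\ell\psi\|.
$$

The operator $O_{\boldsymbol\theta}=\exp\sum_{j=2}^{m-1}\theta_j(A_j-A_1)$ is a product of local rotations that does not act on node $m$. Differentiating along the segment from $0$ to $\boldsymbol\theta$ and using the hypothesis gives

$$
|\langle O_{\boldsymbol\theta}b_\ell-b_\ell,\xi\rangle|\le\eta'\,\|\boldsymbol\theta\|_1\,\|b_\ell\|.
$$

Let $\bar b_\ell$ be the average of $O_{\boldsymbol\theta}b_\ell$ over independent centered Gaussians $\theta_j$ of variance $m4^\ell$. Then

$$
\sum_\ell|\langle\bar b_\ell-b_\ell,\xi\rangle|\le2m^{3/2}\eta'\sum_\ell\|\Pi_\ell\psi\|\le2m^{3/2}\sqrt N\,\eta'.
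$$

To bound $\bar b_\ell$, complexify the spaces. Let $a_1,\dots,a_{m-1}$ be independent, with $a_j$ distributed according to the spectral measure of the Hermitian operator $iA_j$ in the state $\psi_j$. Each of these measures is symmetric about zero, because $A_j$ and $\psi_j$ are real. The number $\|\bar b_\ell\|^2$ is the mean of

$$
a_1^2\ 1_{\{|a_1|\in I_\ell\}}\ \exp\Big(-m4^\ell\sum_{j=2}^{m-1}(a_j-a_1)^2\Big).
$$

Given $a_1$, the probability that $a_ja_1>0$ for all $j=2,\dots,m-1$ is at most $2^{2-m}$. Otherwise some $|a_j-a_1|$ exceeds $2^{-\ell}$, and the exponential is at most $e^{-m}$. Hence $\|\bar b_\ell\|^2\le5\cdot2^{-m}\|\Pi_\ell\psi\|^2$.

Each $\bar b_\ell$ lies in the range of $\Pi_\ell$, so these vectors are orthogonal and their sum has norm at most $3\cdot2^{-m/2}$. ∎

### F. Completing the Proof

Suppose $\Lambda T\ge1$. Apply Lemma IV.4, and then Lemma IV.5 with $\eta'=11\eta$ and $N=\lceil\log_2(2\Lambda T)\rceil$. Averaging, and using Lemma IV.3 and (IV.7), we obtain

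$$
\mathbb E|H_{1m}|\le3\cdot2^{-m/2}(n\gamma T)^{-1/2}+c\,m^2(\Lambda T)^{-1/6}\sqrt N.
$$

Since $(\Lambda T)^{-1/6}\sqrt N\le c(\Lambda T)^{-1/7}$, equations (IV.5) and (IV.6) give

$$
|f'(\gamma)|\le c\,nT\Big[2^{-m/2}(n\gamma T)^{-1/2}+m^2(\Lambda T)^{-1/7}\Big].
$$

This also holds when $\Lambda T<1$, because $|H_{jk}|\le2$. Integrating from $0$ to $\gamma$ and maximizing over $g$ proves Theorem IV.1. ∎

## V. Protocols with Slow Control

A stronger bound holds when the protocol cannot correct errors faster than the background produces them. A *wait* is a maximal time interval in which no instrument other than the identity is applied. A *reset* is an instrument whose Kraus operators all have rank one, so that it measures everything and prepares a fresh state.

We call a protocol *slow* if each wait either lasts at least $1/\Lambda$ or ends in a reset. This includes all adaptive prepare–wait–measure experiments, with any choice of evolution times.

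**Theorem V.1.** *For slow separable protocols, the bound in Theorem IV.1 can be replaced by*

$$
c\Big[\,2^{-m/2}\sqrt{n\gamma T}+m^3\,n\gamma T\,(\Lambda T)^{-1/2}\Big].
$$

The proof is in Appendix B. For the pair (IV.3), it gives

$$
T\ge\frac c{n\gamma}\min\Big\{2^m,\ \frac{\kappa}{m^6n^2\gamma}\Big\}. \tag{V.1}
$$

The dependence on $\kappa/\gamma$ is attained by product states. Prepare $|+\rangle^{\otimes n}$, wait for time $1/\kappa$, and measure each qubit in the $X$ or $Y$ basis at random. As in Section III B, the reports and their pairwise products have means $\frac12e^{-2c_{jj}/\kappa}$ and $\frac14e^{-2(c_{jj}+2c_{jk}+c_{kk})/\kappa}$. Estimating every entry of $C$ within $\varepsilon\gamma/n$ gives (I.2), and takes time $O(n^2\kappa\log n/(\varepsilon^2\gamma^2))$.

Hence, for fixed $\varepsilon$ and $10\le\kappa/\gamma\le2^m$, separable prepare–wait–measure protocols have optimal time $\kappa/\gamma^2$, up to factors polynomial in $n$. This applies both to learning $C$ and to distinguishing the pair (IV.3). In units of $1/\kappa$, GHZ states reduce the cost of the latter task from $(\kappa/\gamma)^2$ to $\kappa/\gamma$, up to the same factors.

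## VI. Generalizations

### A. Static Fields

Suppose the signal is a Hamiltonian $h\sum_jZ_j$. If $C_0\mathbf 1=0$, a GHZ state distinguishes $h$ from zero in time $\pi/(2n|h|)$. The next result extends the separation of [6] to finite Markovian noise and arbitrary local control, for protocols whose measurements are also separable.

**Corollary VI.1.** *Let $C_0$ be a background of strength $\Lambda\ge m^{14}2^{7m}\,n|h|$, with $h\ne0$. Every separable qubit protocol that distinguishes the field $h$ from zero with probability $2/3$ has $T\ge c\,2^{m/2}/(n|h|)$.*

*Proof.* Add noise $\gamma I$ under both hypotheses, with

$$
x:=n\gamma T=c\min\{2^m,\ m^{-2}(\Lambda T)^{1/7}\}.
$$

If the constant is small enough, Theorem IV.1 shows that each outcome distribution changes by at most $1/12$. The two distributions are then still at distance at least $1/6$.

The field is now a drift $h\mathbf 1$ added to a Brownian motion of covariance $\gamma I$. The relative entropy between the two laws of this motion is $nh^2T/(2\gamma)=(nhT)^2/(2x)$. Pinsker's inequality gives $n|h|T\ge\sqrt x/3$. Substituting the assumed bound on $\Lambda$ and solving for $T$ proves the claim. ∎

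### B. A Limited Supply of Entanglement

Suppose an otherwise separable protocol may create at most $E$ Bell pairs between nodes, at times and places of its choice. A Bell state equals $2\sigma_+-\sigma_-$ for two separable states $\sigma_\pm$ [18].

Replace each pair by $\sigma_+$ with probability $2/3$ and by $\sigma_-$ with probability $1/3$, and multiply $g$ by $3$ or $-3$ accordingly. This produces a separable protocol with the same expectation and an output bounded by $3^E$. So Theorem IV.1 holds with an extra factor $3^E$.

In particular, suppose $\Lambda\ge m^{14}2^{6m}n\gamma$. Then detecting the signal within time $2^{m/2}/(n\gamma)$ requires $3^E\ge c\,2^{m/4}$. For the pair (IV.3), $O(m)$ Bell pairs suffice, since a constant number of GHZ states solves the problem. The entanglement needed for the speedup is therefore linear in the number of nodes.

## VII. Outlook

We have shown that, under a sufficiently strong correlated background, entanglement between qubit sensors exponentially reduces the time needed to measure weak dephasing. Local memory and error correction cannot replace it, although they can do so for spin-1 sensors.

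Two quantitative questions remain. Our bounds leave the base of the exponential between $2$ and $4$. Also, we do not know whether the exponent $1/6$ in (II.1) can be raised to $1$, as it can for slow protocols, or whether fast local control gives a polynomial improvement over (V.1).

Our lower bound assumes a real correlation matrix and a background that leaves at most one collective mode quiet. Extending it to complex matrices, to several quiet modes, or to noise with a finite correlation time is open.

## Appendix A: Construction of the Subspaces

Here we prove Lemma IV.3. The method is the greedy argument behind the Frieze–Kannan regularity lemma [19], carried out in chronological order so that every vector it produces depends only on the past. Put $\delta=(\Lambda T)^{-1/6}\le1$.

### 1. Approximating $M\psi$

Let $\mathcal D_t\subset\mathcal K_T$ consist of the vectors $G_{T,t}v$, where $\|v\|_t=1$ and all values of $v$ are product vectors. Start with $R_0=g\Psi_T$ and $t_0=0$, and repeat the following for $i=1,2,\dots$.

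1. Consider the times $t\in[t_{i-1},T]$ for which some $d\in\mathcal D_t$ satisfies $|\langle R_{i-1},d\rangle_T|>\delta$. If there are none, stop. Otherwise let $s_i$ be their infimum.
2. Choose one such time $t_i\le s_i+\delta^4T$, and a corresponding vector $d_i=G_{T,t_i}v_i$.
3. Set $\lambda_i=\langle R_{i-1},d_i\rangle_T$ and $R_i=R_{i-1}-\lambda_id_i$.

Since $\|R_i\|_T^2=\|R_{i-1}\|_T^2-\lambda_i^2$, we have $\sum_i\lambda_i^2\le1$. The process stops after at most $\delta^{-2}$ steps.

Given $t$, let $i$ be the last index with $t_i\le t$. Applying the adjoint of the isometry $G_{T,t}$ to $R_i$ gives

$$
r_t=M_t\Psi_t-\sum_{l\ge1:\ t_l\le t}\lambda_l\,G_{t,t_l}v_l,\qquad \|r_t\|_t\le1. \tag{A.1}
$$

For $x\in\mathcal H$, let $\|x\|_\times$ be its largest inner product with a unit product vector. Suppose $t$ lies outside all the intervals $[s_l,t_l]$. Then $|\langle r_t,v\rangle_t|\le\delta\|v\|_t$ for every product-valued $v$. Choose $v$ on each history to be $\|r_t\|_\times$ times a maximizing product vector; in finite dimensions this choice can be made measurably. We obtain $\int\|r_t\|_\times^2\,d\mu_t\le\delta^2$.

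The excluded intervals have total length at most $\delta^2T$. Therefore $r=r_t/\|\Psi_t\|$ satisfies

$$
\mathbb E\|r\|_\times^2\le2\delta^2. \tag{A.2}
$$

### 2. Extracting Local Subspaces

On each history, write $v_i=\|v_i\|\bigotimes_jv_{ij}$ with unit factors. For $t\ge t_i$, define

$$
w_{ij}=\frac{G^{(j)}_{t,t_i}v_{ij}}{\big\|G^{(j)}_{t,t_i}\psi_j(t_i)\big\|},\qquad p_i=\frac{\|v_i\|}{\|\Psi_{t_i}\|},
$$

and set both to zero for $t<t_i$. The denominators are nonzero almost surely under $\mathbb E$. Dividing (A.1) by $\|\Psi_t\|$ gives

$$
M\psi=r+\sum_{i\ge1}\lambda_ip_i\bigotimes_jw_{ij}. \tag{A.3}
$$

Let $z_{ij}$ be the vector $p_i\bigotimes_kw_{ik}$ with its $j$th factor replaced by $\psi_j$. Both $z_{ij}$ and $\psi[w_{ij}]$ are propagated from time $t_i$. For the first, start from $v_i$ and replace the unit factor $v_{ij}$ by $\psi_j(t_i)$. For the second, start from $\Psi_{t_i}$ and make the opposite replacement. In both cases use the zero vector on histories where $\Psi_{t_i}=0$. Thus (IV.6) applies to both.

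Put $w_{0j}=\psi_j$. Let $\mathcal S_j$ be the span of the eigenvectors of $\sum_{i\ge0}w_{ij}w_{ij}^T$ with eigenvalue at least $\delta^2$. For a unit vector $u\in\mathcal H_j$, the singular value decomposition gives

$$
\begin{aligned}
u\in\mathcal S_j&\ \Longrightarrow\ u=\sum_{i\ge0}\alpha_iw_{ij}\ \text{ for some }\boldsymbol\alpha\text{ with }\|\boldsymbol\alpha\|\le1/\delta,\\
u\perp\mathcal S_j&\ \Longrightarrow\ \sum_{i\ge0}\langle u,w_{ij}\rangle^2\le\delta^2.
\end{aligned}\tag{A.4}
$$

The second line gives $\|(I-P_j)\psi_j\|\le\delta$, which proves (i) with $\delta$ in place of $\eta$.

Since $\Delta$ is a seminorm, the first line proves (ii) with

$$
\eta_1=\frac1\delta\Big(\sum_{i\ge0}\sum_{j\le m}\Delta(\psi[w_{ij}])^2\Big)^{1/2}
$$

in place of $\eta$. The sum has at most $2m\delta^{-2}$ terms, so (IV.6) gives $\mathbb E\eta_1^2\le2m/(\delta^4\Lambda T)=2m\delta^2$.

Finally, let $\beta$ have unit factors, with $\beta_j\perp\mathcal S_j$. By (A.3), (A.4) and Cauchy–Schwarz,

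$$
|\langle\beta,M\psi\rangle|\le\|r\|_\times+\sum_{i\ge1}|\lambda_i|\,\|z_{ij}\|\,|\langle\beta_j,w_{ij}\rangle|
\le\|r\|_\times+\delta\Big(\sum_{i\ge1}\sum_{k\le m}\lambda_i^2\|z_{ik}\|^2\Big)^{1/2}=:\eta_2.
$$

By (A.2) and (IV.6), $\mathbb E\eta_2\le(\sqrt2+\sqrt m)\delta$. Taking $\eta=\delta+\eta_1+\eta_2$ proves the lemma. ∎

## Appendix B: Bounding Protocols with Slow Control

Here we prove Theorem V.1. By (IV.5)–(IV.7), it suffices to show that

$$
|\mathbb EH_{1m}|\le c\,2^{-m/2}\,\mathbb E\|\xi\|+c\,m^3(\Lambda T)^{-1/2}. \tag{B.1}
$$

The length of a wait, and the instrument that ends it, are determined when the wait begins. We can therefore treat long and short waits separately, conditioning on the history at the start of each.

### 1. Waits of Length at Least $1/\Lambda$

The generator $\mathcal G$ commutes with each map $X\mapsto[X,J_j]$. So the conditional mean of $H_{1m}$ is constant during a wait, and the wait contributes twice as much as its first half does.

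For $j<m$, let $D_j=J_j-J_m$ and $N_j=[M,D_j]=K_j-K_m$. The operator $N_j$ obeys the same differential equation as $M$. By the calculation in Lemma IV.2, the conditional mean of $\|N_j\psi\|^2$ grows at a rate at least $\Lambda$ times the conditional mean of $\|[N_j,D_j]\psi\|^2$.

Integrate this rate over the first half of the wait, and compare with the average of $\|N_j\psi\|^2$ over the second half. In conditional mean, this gives

$$
\int_{\text{first half}}\|[N_j,D_j]\psi\|^2\,dt\le2\int_{\text{wait}}\|N_j\psi\|^2\,dt. \tag{B.2}
$$

Since $D_j^2=-2I-2J_jJ_m$, we have the identities

$$
(J_j-J_1)K_m=\tfrac12[M,D_1^2-D_j^2]-(K_j-K_1)J_m,\qquad
[M,D_j^2]=[N_j,D_j]+2D_jN_j.
$$

If $\beta$ is a product vector with $\beta_m=\psi_m$, the exchange rule gives

$$
\langle\beta,(K_j-K_1)J_m\psi\rangle=\langle J_m\beta,(K_j-K_1)\psi\rangle.
$$

The hypothesis of Lemma IV.5 therefore holds with $A_j=J_j$ and

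$$
\eta'=c\Big(\Delta(\psi)+\max_{j<m}\|[N_j,D_j]\psi\|\Big).
$$

By (B.2) and (IV.6), the first halves of the long waits contribute at most $c\sqrt{m/(\Lambda T)}$ to $\mathbb E\eta'$. Lemma IV.5 with $N=m$ now bounds the contribution of the long waits by the right side of (B.1).

### 2. Shorter Waits

Let $V_i$ be the conditional expectation of $g$ given the history at the start of the $i$th wait, with $V_{i+1}=g$ after the last wait. This is a martingale bounded by one, so the mean squares of its increments sum to at most one.

By (IV.9), $H_{1m}=2\langle J_1J_m\psi,M\psi\rangle$. Since $J_1J_m\psi$ is orthogonal to $\psi$,

$$
|H_{1m}|\le2\|(M-V_i)\psi\|.
$$

A short wait ends in a reset, after which the state depends only on the outcomes. During such a wait we therefore have $M=\sum_yV_{i+1}(y)E_y$, where $E_y$ is the effect of the reset outcome $y$ evolved back to time $t$. The $E_y$ are positive and sum to $I$, so

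$$
(M-V_i)^2\preceq\sum_y\big(V_{i+1}(y)-V_i\big)^2E_y.
$$

The conditional mean of $H_{1m}^2$ during the wait is thus at most four times that of $(V_{i+1}-V_i)^2$. Each short wait lasts less than $1/\Lambda$, so together they contribute at most $4/(\Lambda T)$ to $\mathbb EH_{1m}^2$. By Cauchy–Schwarz, they contribute at most $2(\Lambda T)^{-1/2}$ to $\mathbb E|H_{1m}|$. This proves (B.1). ∎

## References

1. A. Seif, M. Hafezi and Y.-K. Liu, *Compressed sensing measurement of long-range correlated noise*, arXiv:2105.12589.
2. D. A. Lidar, I. L. Chuang and K. B. Whaley, *Decoherence-free subspaces for quantum computation*, Phys. Rev. Lett. **81**, 2594 (1998).
3. D. Layden and P. Cappellaro, *Spatial noise filtering through error correction for quantum sensing*, arXiv:1708.06729.
4. D. Layden, S. Zhou, P. Cappellaro and L. Jiang, *Ancilla-free quantum error correction codes for quantum metrology*, arXiv:1811.01450.
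5. V. Giovannetti, S. Lloyd and L. Maccone, *Quantum metrology*, Phys. Rev. Lett. **96**, 010401 (2006).
6. P. Sekatski, S. Wölk and W. Dür, *Optimal distributed sensing in noisy environments*, arXiv:1905.06765.
7. J. Bate, A. Hamann, M. Canteri, A. Winkler, Z. X. Koong, V. Krutyanskiy, W. Dür and B. P. Lanyon, *Experimental distributed quantum sensing in a noisy environment*, arXiv:2501.08940.
8. Y.-X. Wang, J. Bringewatt, A. Seif, A. J. Brady, C. Oh and A. V. Gorshkov, *Exponential entanglement advantage in sensing correlated noise*, arXiv:2410.05878.
9. S. Prabhu, V. Kremenetski, S. A. Khan, R. Yanagimoto and P. L. McMahon, *Exponential advantage in quantum sensing of correlated parameters*, Quantum **10**, 1963 (2026).
10. A. J. Brady, Y.-X. Wang, V. V. Albert, A. V. Gorshkov and Q. Zhuang, *Correlated noise estimation with quantum sensor networks*, arXiv:2412.17903.
11. A. J. Brady, Y.-X. Wang, L. P. García-Pintos and A. V. Gorshkov, *Precision limits of multiparameter Markovian-noise metrology*, arXiv:2604.14298.
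12. R. Demkowicz-Dobrzański, J. Czajkowski and P. Sekatski, *Adaptive quantum metrology under general Markovian noise*, Phys. Rev. X **7**, 041009 (2017).
13. S. Zhou, M. Zhang, J. Preskill and L. Jiang, *Achieving the Heisenberg limit in quantum metrology using quantum error correction*, Nat. Commun. **9**, 78 (2018).
14. S. Chen, S. Zhou, A. Seif and L. Jiang, *Quantum advantages for Pauli channel estimation*, Phys. Rev. A **105**, 032435 (2022).
15. G. Kamath, J. Li, V. Singhal and J. Ullman, *Privately learning high-dimensional distributions*, Proc. Conference on Learning Theory (2019).
16. C. M. Caves, C. A. Fuchs and P. Rungta, *Entanglement of formation of an arbitrary state of two rebits*, Found. Phys. Lett. **14**, 199 (2001).
17. G. Lindblad, *On the generators of quantum dynamical semigroups*, Commun. Math. Phys. **48**, 119 (1976).
18. G. Vidal and R. Tarrach, *Robustness of entanglement*, Phys. Rev. A **59**, 141 (1999).
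19. A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica **19**, 175 (1999).
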